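# A SHORT PROOF OF A CORRECTED STRONG CONVERGENCE THEOREM FOR AN EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Yao, Postolache and Yao proposed an extragradient algorithm in Hilbert space for finding a solution of a monotone Lipschitz variational inequality that is also a fixed point of a Lipschitz pseudocontraction. Their proof of strong convergence uses a parameter condition that is missing from their statement. We give a short, self-contained proof under their stated hypotheses and a weaker form of that condition. It needs no preliminary bound on the iterates, no case distinction and no auxiliary lemma on real sequences. A planar example shows that the statement is false if no condition is added.*

**Keywords:** extragradient algorithm, variational inequality, pseudocontraction, strong convergence.

**MSC2020:** 47H10, 47J25, 65J15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality associated with $A\colon C\to H$ has the solution set

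$$VI(C,A)=\{x\in C:\ \langle Ax,q-x\rangle\ge 0\ \ \forall q\in C\}. \tag{1}$$

For monotone Lipschitz $A$, solutions can be approximated by Korpelevich's extragradient method [8], or by Tseng's variant [17], whose basic step is

$$y=\mathrm{proj}_C[x-tAx],\qquad x^+=y-t(Ay-Ax). \tag{2}$$

For fixed points of a Lipschitz pseudocontraction $S\colon C\to C$, Mann's iteration may fail [4]. The usual substitute is Ishikawa's step [6],

$$v=(1-\delta)u+\delta Su,\qquad u^+=(1-\beta)u+\beta Sv. \tag{3}$$

Convergence in norm is commonly enforced by a perturbation with vanishing weights $\alpha_n$, following Halpern [5], Moudafi [13], Yamada [20], and Marino and Xu [11].

Yao, Postolache and Yao [21] combined these three ingredients. Their Theorem 3.1 asserts strong convergence to a specified point $x^*\in VI(C,A)\cap\mathrm{Fix}(S)$. Their proof first bounds the iterates by induction and then derives a second recursion for the squared error. A separate contradiction argument shows that an auxiliary upper limit is finite. A quoted demiclosedness theorem and a sequence lemma of Xu's type [19] finish the proof.

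The shortest arguments we know for related iterations also rely on a lemma about nonmonotone real sequences, such as that of Maingé [10] or of Saejung and Yotkaew [14]. A compact example is [7, Theorem 2.3], and a recent lemma of this kind is [3, Lemma 3.1]. Alternatively, as in [1], one can reduce to a general convergence theorem for sequences of quasinonexpansive mappings, such as [2]. The main work then lies in that theorem.

Our purpose is to give a proof without these tools. We show directly that, for some $\eta>0$ and every $\varepsilon>0$,

$$\|x_{n+1}-x^*\|^2-\varepsilon\le(1-\eta\alpha_n)\big(\|x_n-x^*\|^2-\varepsilon\big)\quad\text{for all large } n.$$

Along indices where this fails, the failure itself bounds the iterates and makes the residuals vanish. One weak limit then gives a contradiction.

The statement of [21, Theorem 3.1] needs a correction. It assumes

$$0<\vartheta<\beta_n<\delta_n<\delta^*:=\frac{1}{\sqrt{1+L^2}+1},$$

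where $L$ is a Lipschitz constant of $S$. Its proof, after formula (28) there, also uses

$$\liminf_{n\to\infty}\beta_n(\delta_n-\beta_n)>0, \tag{4}$$

which does not follow from the hypotheses. **As printed, the theorem is false** (Example 3.1). We prove it under the condition $\alpha_n/(\delta^*-\beta_n)\to0$. Since $\alpha_n\to0$, this is weaker than (4), so we cover every case to which the argument of [21] applies. The example also shows that a small constant ratio is not enough.

## 2. Preliminaries

An operator $T\colon C\to H$ is *$\xi$-strongly monotone*, where $\xi>0$, if

$$\langle Tx-Ty,x-y\rangle\ge\xi\|x-y\|^2\quad\forall x,y\in C.$$

It is *monotone* if this holds with $\xi=0$. An operator $S\colon C\to C$ is *pseudocontractive* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\|(I-S)x-(I-S)y\|^2\quad\forall x,y\in C.$$

Expanding the left side shows that this means exactly that $I-S$ is monotone. Moreover, $\mathrm{Fix}(S)=VI(C,I-S)$, as one sees by taking $q=Sx$ in (1).

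The projection onto $C$ is nonexpansive, and for $y\in C$,

$$y=\mathrm{proj}_C[x]\iff\langle x-y,y-q\rangle\ge0\quad\forall q\in C. \tag{5}$$

Beyond this, the convergence proof uses only Banach's contraction principle and the fact that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The first two lemmas are classical, and we include their proofs.

**Lemma 2.1** (Minty [12]). *If $T\colon C\to H$ is continuous and monotone, then*

$$VI(C,T)=\{x\in C:\ \langle Tq,x-q\rangle\le0\ \ \forall q\in C\}.$$

*In particular, $VI(C,T)$ is closed and convex.*

*Proof.* If $x\in VI(C,T)$, then $\langle Tq,x-q\rangle\le\langle Tx,x-q\rangle\le0$. Conversely, let $x$ belong to the right side and let $y\in C$. Taking $q=x+s(y-x)$ with $0<s<1$ gives $\langle Tq,y-x\rangle\ge0$. Now let $s\to0$. □

**Lemma 2.2** (cf. [9]). *Let $\Omega\subset H$ be nonempty, closed and convex, and let $G\colon\Omega\to H$ be Lipschitz and strongly monotone. Then $VI(\Omega,G)$ consists of one point, which is the unique fixed point of $\mathrm{proj}_\Omega(I-G)$.*

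*Proof.* By (5), $VI(\Omega,G)$ is the fixed point set of $\mathrm{proj}_\Omega(I-sG)$ for every $s>0$. If $G$ is $\ell$-Lipschitz and $m$-strongly monotone, then

$$\|(I-sG)x-(I-sG)y\|^2\le(1-2sm+s^2\ell^2)\|x-y\|^2.$$

Hence $\mathrm{proj}_\Omega(I-sG)$ is a contraction of $\Omega$ for small $s$. □

The next lemma is a form of Ishikawa's estimate [6]. It retains a term that is discarded in [21, Lemma 2.1]. Note that $\delta^*=1/(\sqrt{1+L^2}+1)$ satisfies

$$2\delta^*+(L\delta^*)^2=1,\qquad(1+L)\delta^*<1. \tag{6}$$

**Lemma 2.3.** *Let $S\colon C\to C$ be an $L$-Lipschitz pseudocontraction, $p\in\mathrm{Fix}(S)$, $u\in C$ and $0<\beta\le\delta\le\delta^*$. Then the point $u^+$ in (3) satisfies*

$$\|u^+-p\|^2\le\|u-p\|^2-\beta^3(\delta^*-\beta)\|u-Su\|^2.$$

*Proof.* Put $a=u-Su$ and $b=u-Sv$. Then $v=u-\delta a$, $u^+=u-\beta b$ and $\|b-a\|\le L\delta\|a\|$. Monotonicity of $I-S$, applied to the pairs $(u,p)$ and $(v,p)$, gives

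$$\langle a,u-p\rangle\ge0,\qquad\langle b-\delta a,\,u-p-\delta a\rangle\ge0.$$

Add $\delta$ times the first inequality to the second, and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|b-a\|^2$. This yields

$$2\langle b,u-p\rangle\ge2\delta\langle a,b\rangle-2\delta^2\|a\|^2\ge\delta\|b\|^2+\delta(1-2\delta-L^2\delta^2)\|a\|^2.$$

By (6), we have $1-2\delta-L^2\delta^2\ge\delta^*-\delta$ and $\|b\|\ge(1-L\delta)\|a\|\ge\beta\|a\|$. Since $\delta\ge\beta^2$,

$$\begin{aligned}\|u-p\|^2-\|u^+-p\|^2&=2\beta\langle b,u-p\rangle-\beta^2\|b\|^2\\&\ge\beta(\delta-\beta)\|b\|^2+\beta\delta(\delta^*-\delta)\|a\|^2\\&\ge\beta^3(\delta^*-\beta)\|a\|^2.\qquad\square\end{aligned}$$

## 3. Main results

The standing assumptions of this section are as follows, with $\kappa,L,\xi>0$ and $\rho\ge0$:

- $A\colon C\to H$ is monotone and $\kappa$-Lipschitz;
- $S\colon C\to C$ is pseudocontractive and $L$-Lipschitz;
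- $B\colon C\to H$ is Lipschitz and $\xi$-strongly monotone;
- $f\colon C\to H$ is $\rho$-Lipschitz.

**Algorithm 3.1** ([21]). *Fix $\mu,\gamma>0$, $\lambda,\tau\in(0,1)$ and sequences $\{\alpha_n\},\{\beta_n\},\{\delta_n\}$ in $(0,1)$. Starting from any $x_0\in C$, repeat the following for $n=0,1,\dots$*

**Step 1.** *Let $t_n$ be the first of the numbers $\mu,\mu\lambda,\mu\lambda^2,\dots$ for which*

$$y_n=\mathrm{proj}_C[x_n-t_nAx_n]\quad\text{satisfies}\quad t_n\|Ax_n-Ay_n\|\le\tau\|x_n-y_n\|. \tag{7}$$

**Step 2.** *Put $w_n=y_n-t_n(Ay_n-Ax_n)$ and $z_n=\mathrm{proj}_C[w_n]$.*

**Step 3.** *Put*

$$\begin{aligned}u_n&=\mathrm{proj}_C[\alpha_n\gamma f(x_n)+(I-\alpha_nB)z_n],\\x_{n+1}&=(1-\beta_n)u_n+\beta_nS[(1-\delta_n)u_n+\delta_nSu_n].\end{aligned}$$

**Remark 3.1.** The setting of [21] is the special case in which $L>1$, $\rho<1$, and $B$ is bounded and linear with $\langle Bx,x\rangle\ge\xi\|x\|^2$. Our $t_n$ is written $\mu\lambda^{\sigma_n}$ there.

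The following estimates go back to Tseng [17]. We arrange them in the manner of Solodov and Svaiter [15].

**Lemma 3.1.** *The step size $t_n$ exists, and $t_n\ge\min\{\mu,\lambda\tau/\kappa\}$. For all $q\in C$ and $p\in VI(C,A)$,*

$$\|z_n-y_n\|\le\|w_n-y_n\|\le\tau\|x_n-y_n\|, \tag{8}$$

$$t_n\langle Aq,y_n-q\rangle\le\langle x_n-w_n,y_n-q\rangle, \tag{9}$$

$$\|z_n-p\|^2\le\|x_n-p\|^2-(1-\tau^2)\|x_n-y_n\|^2. \tag{10}$$

*Proof.* Every trial value at most $\tau/\kappa$ passes the test (7), which proves the first assertion. The test also gives (8), because $y_n\in C$. By (5),

$$\langle x_n-w_n-t_nAy_n,\,y_n-q\rangle=\langle x_n-t_nAx_n-y_n,\,y_n-q\rangle\ge0,$$

and (9) follows from the monotonicity of $A$. For $q=p$ the left side of (9) is nonnegative. Thus (10) follows from (8), the bound $\|z_n-p\|\le\|w_n-p\|$, and the identity

$$\|w_n-p\|^2=\|x_n-p\|^2-\|x_n-y_n\|^2+\|w_n-y_n\|^2-2\langle x_n-w_n,y_n-p\rangle.\qquad\square$$

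**Theorem 3.1.** *Suppose that $\Omega=VI(C,A)\cap\mathrm{Fix}(S)$ is nonempty and that*

(C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C2) $0<\vartheta<\beta_n<\delta_n<\delta^*=1/(\sqrt{1+L^2}+1)$ *for all* $n$;

(C3) $\gamma\rho<\xi$;

(C4) $\alpha_n/(\delta^*-\beta_n)\to0$.

*Then the iterates $x_n$ of Algorithm 3.1 converge in norm to the unique point $x^*$ satisfying $x^*=\mathrm{proj}_\Omega(I-B+\gamma f)x^*$.*

*Proof.* Lemma 2.1, applied to $A$ and $I-S$, shows that $\Omega$ is closed and convex. Put $\eta=(\xi-\gamma\rho)/2>0$. The operator $B-\gamma f$ is Lipschitz and $2\eta$-strongly monotone. By Lemma 2.2, $x^*$ exists and is unique, and $g=Bx^*-\gamma f(x^*)$ satisfies

$$\langle g,x-x^*\rangle\ge0\quad\forall x\in\Omega. \tag{11}$$

We first estimate one iteration. Write $e_n=\|x_n-x^*\|^2$ and $h_n=Bz_n-\gamma f(x_n)$, so that $u_n=\mathrm{proj}_C[z_n-\alpha_nh_n]$. By (10), $\|z_n-x^*\|^2\le e_n$. The assumptions on $B$ and $f$ therefore give

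$$\langle h_n-g,z_n-x^*\rangle\ge\xi\|z_n-x^*\|^2-\gamma\rho e_n,\qquad\|h_n\|^2\le M(1+e_n),$$

where $M$ does not depend on $n$. Expanding $\|z_n-x^*-\alpha_nh_n\|^2$, we obtain

$$\|u_n-x^*\|^2\le(1-2\xi\alpha_n)\|z_n-x^*\|^2+2\gamma\rho\alpha_ne_n-2\alpha_n\langle g,z_n-x^*\rangle+M\alpha_n^2(1+e_n).$$

From now on, let $n$ be so large that $4\xi\alpha_n\le1$ and $M\alpha_n\le2\eta$. Applying Lemma 2.3 on the left and (10) on the right gives

$$e_{n+1}\le(1-2\eta\alpha_n)e_n-R_n-2\alpha_n\langle g,z_n-x^*\rangle+M\alpha_n^2, \tag{12}$$

where

$$R_n=\tfrac12(1-\tau^2)\|x_n-y_n\|^2+\vartheta^3(\delta^*-\beta_n)\|u_n-Su_n\|^2.$$

Fix $\varepsilon>0$. We claim that

$$e_{n+1}-\varepsilon\le(1-\eta\alpha_n)(e_n-\varepsilon)\quad\text{for all large }n. \tag{13}$$

Suppose instead that the inequality fails on an infinite set $J$. By (12),

$$\eta\varepsilon+\eta e_n+\frac{R_n}{\alpha_n}<M\alpha_n-2\langle g,z_n-x^*\rangle\quad\forall n\in J. \tag{14}$$

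The right side is at most $M+2\|g\|\sqrt{e_n}$. Hence $e_n$ is bounded on $J$, and then so is $R_n/\alpha_n$. By (C1) and (C4), $x_n-y_n\to0$ and $u_n-Su_n\to0$ along $J$. In view of (8) and $\|u_n-z_n\|\le\alpha_n\|h_n\|$, the mutual distances of $x_n,y_n,w_n,z_n,u_n$ tend to zero along $J$.

Passing to an infinite subset of $J$, we may assume that these five sequences converge weakly to one point $\bar x\in C$. For each $q\in C$, Lemma 3.1 and the monotonicity of $I-S$ give, along $J$,

$$\begin{aligned}\langle Aq,y_n-q\rangle&\le t_n^{-1}\langle x_n-w_n,y_n-q\rangle\to0,\\\langle q-Sq,u_n-q\rangle&\le\langle u_n-Su_n,u_n-q\rangle\to0.\end{aligned}$$

Thus $\bar x\in\Omega$ by Lemma 2.1. Taking the limit in (14) yields $\eta\varepsilon\le-2\langle g,\bar x-x^*\rangle$, which contradicts (11). This proves (13).

Iterating (13) from a large index $m$, we get

$$e_n-\varepsilon\le(e_m-\varepsilon)\prod_{k=m}^{n-1}(1-\eta\alpha_k).$$

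The product tends to zero by (C1), so $\limsup_ne_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. □

**Remark 3.2.** Dividing the residuals by $\alpha_n$ is a device already used in [21], and the final product is the elementary step behind Xu's lemma [19]. The simplification comes from testing (13) directly, with only half of the contraction available in (12). The other half becomes the term $\eta e_n$ in (14), which supplies boundedness on the only indices where it is needed. The proof also verifies that $\bar x\in VI(C,A)$, which is asserted without argument in [21].

Case (a) of the next corollary is [21, Theorem 3.1] with the hypothesis used in its proof made explicit. Case (c) shows that the printed statement is correct whenever $L$ is not the least Lipschitz constant of $S$.

**Corollary 3.1.** *Suppose that $\Omega\neq\emptyset$ and that (C1)–(C3) hold. The conclusion of Theorem 3.1 holds in each of the following cases:*

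(a) $\liminf_n\beta_n(\delta_n-\beta_n)>0$;

(b) $\limsup_n\beta_n<\delta^*$;

(c) *$S$ is $L'$-Lipschitz for some $L'\in(0,L)$.*

*Proof.* Condition (b) and (C1) imply (C4). Condition (a) implies (b), since $\delta^*-\beta_n\ge\beta_n(\delta_n-\beta_n)$. In case (c), replacing $L$ by $L'$ strictly increases $\delta^*$, after which (b) holds. □

We also recover [21, Corollary 3.1].

**Corollary 3.2.** *Suppose that $VI(C,A)\ne\emptyset$ and that (C1) and (C3) hold. If the last line of Algorithm 3.1 is replaced by $x_{n+1}=u_n$, then $x_n$ converges in norm to the unique fixed point of $\mathrm{proj}_{VI(C,A)}(I-B+\gamma f)$.*

*Proof.* Apply Theorem 3.1 with $S=I$ and constant $\beta_n,\delta_n$ satisfying (C2). □

Finally, we show that (C4) cannot be omitted.

**Example 3.1.** *For every $K>0$ there are data satisfying all the printed hypotheses of [21, Theorem 3.1], with $\alpha_n/(\delta^*-\beta_n)=1/K$ for all $n$, such that $x_n$ does not converge to a point of $\Omega$.*

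Let $H=C=\mathbb C$, regarded as the Euclidean plane. Take any $x_0$ and

$$A=0,\qquad B=I,\qquad\gamma=\xi=1,\qquad f\equiv1,\qquad Sx=(1+i\sqrt2)x.$$

The operator $S$ is linear and $\langle x-Sx,x\rangle=0$, so $S$ is pseudocontractive. We have $L=\sqrt3$, $\delta^*=1/3$ and $\Omega=\{0\}$, and any $\rho\in[0,1)$ is admissible. Since $z_n=y_n=x_n$, the algorithm reads

$$x_{n+1}=m_n\big((1-\alpha_n)x_n+\alpha_n\big),\qquad m_n=1-2\beta_n\delta_n+i\sqrt2\,\beta_n(1+\delta_n).$$

At $\beta_n=\delta_n=1/3$ the multiplier would be the rotation

$$\omega=\frac{7+4\sqrt2\,i}{9}=e^{i\theta},\qquad0<\theta<\frac\pi2.$$

We let the weights oscillate with this rotation. With $c=1/(20(K+1))$, put

$$\alpha_n=\frac{c\,(2+\cos n\theta)}{n+1},\qquad\beta_n=\frac13-K\alpha_n,\qquad\delta_n=\frac13-\frac K2\alpha_n.$$

Then (C1)–(C3) hold with $\vartheta=1/6$, and $m_n=\omega+O(\alpha_n)$.

Suppose that $x_n\to0$. Then $x_{n+1}=\omega(x_n+\alpha_n)+o(\alpha_n)$, so $s_n=\mathrm{Re}(\omega^{-n}x_n)$ satisfies

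$$s_{n+1}-s_n=\alpha_n\cos n\theta+o(\alpha_n)=\frac{c}{n+1}\Big(\frac12+2\cos n\theta+\frac12\cos2n\theta+o(1)\Big).$$

By Dirichlet's test, the series $\sum_n\frac{\cos n\theta}{n+1}$ and $\sum_n\frac{\cos2n\theta}{n+1}$ converge. Hence $s_n\to+\infty$, which contradicts $|s_n|\le|x_n|\to0$. □

**Remark 3.3.** The example exploits the known fact that (C1) alone does not make Halpern's iteration converge for every nonexpansive map; see Suzuki [16]. For a failure at a limiting parameter value in another Halpern-type scheme, see Wang [18]. We do not claim that (C4) is necessary for each individual choice of parameters.

## 4. Conclusion

Under (C1)–(C4), strong convergence of the algorithm of Yao, Postolache and Yao follows from the single recursion (12) and one weak compactness argument. This includes their theorem with the condition (4) that their proof uses. Condition (C4) can be neither dropped nor replaced by a fixed positive upper bound on $\alpha_n/(\delta^*-\beta_n)$.
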